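\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfAB}{\mathsf{AB}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
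\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\Error}{\mathrm{Error}}

\allowdisplaybreaks

\title{A Short Proof of the Channel and Lossy Source\\
  Coding Theorems for Constrained\\ Random Number Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muramatsu constructed a channel code and a lossy source code whose
encoders sample from a distribution conditioned on hash values. A short
proof of both coding theorems is given, for the same codes and under the
same rate conditions and assumptions: the channel or source is general,
the channel input and reproduction alphabets are finite, and the
functions come from ensembles with the $(\alpha,\beta)$-hash property.
The probability of success is bounded directly, through the reciprocal of
the mass of the bin that contains the generated vector. Both theorems
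then follow from one inequality, whose proof consists of union bounds,
one expectation, and the Cauchy--Schwarz inequality. The proof uses no
balanced-coloring (leftover hash) lemma, no variational distance, and no
typical sets.
\end{abstract}

\section{Introduction}

The purpose of this paper is to give a short proof of the two coding
theorems of Muramatsu~\cite[Theorems 1 and 3]{M13}. They concern a
general channel with a finite input alphabet and a general source with a
finite reproduction alphabet. Both encoders are built on a
{\em constrained random number generator}. Given a distribution $p$ on a
finite set $\X^n$, a function $F$ on $\X^n$, and a label $\cc$, this
generator draws $\xx$ from $p$ conditioned on $F\xx=\cc$. It declares an
error if the condition has probability zero. The functions are taken from
ensembles with a hash property, a notion that originates in~\cite{MM10}
and covers suitable ensembles of sparse matrices.

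The proof in~\cite{M13} has three stages. A collision-resistance lemma
bounds the decoding error in an auxiliary source coding problem. A
balanced-coloring lemma, applied to the restriction of the distribution
to a typical set, shows that the hash value is almost uniform in
variational distance. Finally, the error bound is transferred from the
auxiliary problem to the actual code. The later version of the channel
coding theorem~\cite{MM16} and the multi-terminal
extensions~\cite{MM18}\cite{M24} rest on the same two lemmas. The related
arguments of~\cite{RR11}\cite{OSRB}\cite{NOSRB} are divided in the same
way.

The contribution of this paper is a proof without the second and third
stages. Let $[\xx]_F\equiv\{\xx':F\xx'=F\xx\}$ be the bin of $\xx$, and
let the label be uniform on a set of $N$ elements that contains the image
of $F$. Only the label $F\xx$ can produce $\xx$. Hence, when $p(\xx)>0$,
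\begin{equation}
  P(\text{the generator outputs }\xx)=\frac{p(\xx)}{N\,p([\xx]_F)}.
  \label{eq:sample}
\end{equation}
To bound the probability of success from below, we therefore need only an
{\em upper} bound on the mass of {\em one} bin, and linearity of
expectation supplies it. Empty bins and underfull bins never have to be
examined. The result is a single inequality, Lemma~\ref{lem:main}, which
holds for each $\xx$ separately. Each theorem is one substitution into
it. The proof also gives an error bound at every block length
(Remark~\ref{rem:finite}).

The codes and the theorems are those of~\cite{M13}, and the ingredients
of the proof have precedents. The closest is the technique of Yassaee,
Aref, and Gohari~\cite{YAG}, who bound the success probability of
stochastic encoders and decoders directly by convexity, for independently
drawn codewords. We take this strategy from them. In their treatment of
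random binning~\cite{NOSRB}, convexity is applied to the decoder, while
the encoder is still analyzed by variational distance. Here the strategy
is carried out for the whole code, with its deterministic decoder and
with only the hash property available. That property does not make hash
values uniform or independent, and it lets some pairs of vectors collide
unusually often. We discard such collisions, an idea familiar from the
expurgation of sparse matrices~\cite{G63}\cite[Section IV-B]{MM16}. The
Cauchy--Schwarz step has the same form as the one in de Caen's
inequality~\cite{dC97}, and the union bound for the decoder is the
standard one.

The remaining sections are arranged as follows.
Section~\ref{sec:problem} fixes the notation and recalls a formula for
the capacity. Section~\ref{sec:hash} defines the hash property and states
the main inequality. Sections~\ref{sec:channel} and~\ref{sec:lossy}
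describe the two codes and state the theorems, which are proved in
Section~\ref{sec:proof}. The Appendix, which those proofs do not need,
obtains the variant of~\cite{MM16} by the same method. No proof relies on
a cited result. The special linear codes and the sampling algorithm
of~\cite{M13} are not discussed.

\section{Formal Description and Formula for Channel Capacity}
\label{sec:problem}

The set $\X$ is finite, and $\Y^n$ is an arbitrary measurable space.
Logarithms have base $2$, $\chi(\cdot)$ is the indicator of a statement,
and $(t)_+\equiv\max\{t,0\}$.

Let $(\XX,\YY)\equiv\{(X^n,Y^n)\}_{n=1}^\infty$ be any sequence of random
variables with $(X^n,Y^n)\in\X^n\times\Y^n$. We write $\mu_X$ for the
distribution of $X^n$ and $\mu_{X|Y}$ for its conditional distribution
given $Y^n$. Both $\mu_X(X^n)$ and $\mu_{X|Y}(X^n|Y^n)$ are positive
almost surely. The spectral entropy rates~\cite{HAN} are
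\begin{align*}
  \oH(\XX|\YY)&\equiv\inf\left\{\theta:\lim_{n\to\infty}
  P\left(\frac1n\log\frac1{\mu_{X|Y}(X^n|Y^n)}>\theta\right)=0\right\}
  \\
  \uH(\XX|\YY)&\equiv\sup\left\{\theta:\lim_{n\to\infty}
  P\left(\frac1n\log\frac1{\mu_{X|Y}(X^n|Y^n)}<\theta\right)=0\right\},
\end{align*}
and $\oH(\XX)$, $\uH(\XX)$ are obtained by taking $Y^n$ constant. If
$\frac1n\log N_n\to\rho$, these definitions give
\begin{equation}
  N_n\,\mu_{X|Y}(X^n|Y^n)\to
  \begin{cases}
    0&\text{if }\rho<\uH(\XX|\YY)\\
    \infty&\text{if }\rho>\oH(\XX|\YY)
  \end{cases}
  \quad\text{in probability},
  \label{eq:spectrum}
\end{equation}
and likewise without the conditioning.

A general channel $\WW$ is a sequence of conditional distributions from
$\X^n$ to $\Y^n$. Its capacity $C(\WW)$ is the supremum of the rates $R$
for which there are encoders $\varphi_n:\M_n\to\X^n$ and decoders
$\psi_n:\Y^n\to\M_n$ such that $\frac1n\log|\M_n|\geq R$ for large $n$
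and the error probability for a uniform message tends to zero. The next
formula is~\cite[Lemma 1]{M13}. It serves only to identify the rates of
Theorem~\ref{thm:channel} with the capacity, and it is proved in
Section~\ref{sec:proof-capacity}.

\begin{lem}
\label{lem:capacity}
For a general channel $\WW$ with a finite input alphabet,
\begin{equation}
  C(\WW)=\max_{\XX}\left[\uH(\XX)-\oH(\XX|\YY)\right],
  \label{eq:capacity}
\end{equation}
where $\YY$ is the output of $\WW$ for the input $\XX$.
\end{lem}

\section{$(\alpha,\beta)$-Hash Property}
\label{sec:hash}

\subsection{Definition}

An {\em ensemble} consists, for each $n$, of a set $\A$ of functions on
$\X^n$ and a random element $\sfA$ of $\A$. The functions need not be
linear. Let $\im\A$ be the union of their images, which is assumed
finite, and let $N_{\sfA}\equiv|\im\A|$. The dependence on $n$ is
suppressed.

\begin{df}[{\cite[Definition 3]{M13}}]
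The ensemble has the {\em hash property} if there are nonnegative
sequences $\alpha_{\sfA}\to1$ and $\beta_{\sfA}\to0$ such that, for every
$n$ and $\xx\in\X^n$,
\begin{equation}
  \sum_{\substack{\xx'\neq\xx:\\
      P(\sfA\xx'=\sfA\xx)>\alpha_{\sfA}/N_{\sfA}}}
  P(\sfA\xx'=\sfA\xx)\leq\beta_{\sfA}.
  \tag{H}\label{eq:hash}
\end{equation}
\end{df}

We call the vectors $\xx'$ in this sum {\em $\sfA$-exceptional} for
$\xx$. Random binning and two-universal classes~\cite{CW} satisfy
(\ref{eq:hash}) with $(\alpha_{\sfA},\beta_{\sfA})=(1,0)$. For sparse
matrices, see~\cite[Section III-B]{M13}.

The codes use two ensembles. We draw $\sfA$ and $\sfB$ independently of
each other and of $(X^n,Y^n)$, write $\sfAB$ for the function
$\xx\mapsto(\sfA\xx,\sfB\xx)$, and put
\[
  N_{\sfAB}\equiv N_{\sfA}N_{\sfB},\qquad
  \alpha_{\sfAB}\equiv\alpha_{\sfA}\alpha_{\sfB},\qquad
  \beta\equiv\beta_{\sfA}+\beta_{\sfB}.
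\]
The rates of the ensembles are
\begin{equation}
  r\equiv\lim_{n\to\infty}\frac1n\log N_{\sfA},\qquad
  R\equiv\lim_{n\to\infty}\frac1n\log N_{\sfB}.
  \label{eq:rates}
\end{equation}
This includes the setting of~\cite{M13}, where the two sequences are
constant.

\subsection{Main Inequality}

In the following lemma, which is proved in Section~\ref{sec:proof-main},
$(\sfF,p)$ describes an encoder and $(\sfG,q)$ describes a decoder.

\begin{lem}
\label{lem:main}
Let $\sfA$ and $\sfB$ be independent and satisfy (\ref{eq:hash}), and let
$\sfF,\sfG\in\{\sfA,\sfAB\}$. Fix distributions $p,q$ on $\X^n$ and a
vector $\xx$ with $p(\xx)q(\xx)>0$. Let $\U$ be the event that $\xx$ is
the unique maximizer of $q$ on $[\xx]_{\sfG}$. Then
\begin{equation}
  E_{\sfAB}\left[\frac{\chi(\U)}{N_{\sfF}\,p([\xx]_{\sfF})}\right]
  \geq
  \frac{\left(1-\beta-\dfrac{\alpha_{\sfG}}{N_{\sfG}\,q(\xx)}\right)_+^2}
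  {\alpha_{\sfF}+N_{\sfF}\,p(\xx)}.
  \label{eq:main}
\end{equation}
\end{lem}

\section{Construction of Channel Code}
\label{sec:channel}

We recall the code of~\cite[Section IV]{M13}. Let $\XX$ be an input of
$\WW$ and let $\YY$ be the output. The two terminals share $A\in\A$,
$B\in\B$, and $\cc\in\im\A$. The message $\mm$ is uniform on $\im\B$, so
the rate of the code is $R$.

The encoder sends a vector $\xx$ drawn from $\mu_X$ conditioned on
$(A\xx,B\xx)=(\cc,\mm)$. On receiving $\yy$, the decoder outputs
$B\xx_A(\cc|\yy)$, where
\begin{equation}
  \xx_A(\cc|\yy)\equiv\arg\max_{\xx':A\xx'=\cc}\mu_{X|Y}(\xx'|\yy).
  \label{eq:map}
\end{equation}
Here and below, ties are broken by any measurable rule. Let
$\Error(A,B,\cc)$ be the probability that the generator declares an error
or the output of the decoder differs from $\mm$.

\begin{thm}[{\cite[Theorem 1]{M13}}]
\label{thm:channel}
Assume that $\X$ is finite, that both ensembles have the hash property,
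and that their rates $r,R>0$ satisfy
\begin{equation}
  r>\oH(\XX|\YY),\qquad r+R<\uH(\XX).
  \label{eq:channel-rates}
\end{equation}
Then, given $\delta>0$, for every large enough $n$ some $A\in\A$,
$B\in\B$, and $\cc\in\im\A$ satisfy
\[
  \Error(A,B,\cc)\leq\delta.
\]
If $\XX$ attains the maximum in (\ref{eq:capacity}), then every
$0<R<C(\WW)$ satisfies (\ref{eq:channel-rates}) with some $r>0$, so these
codes achieve the capacity.
\end{thm}

The proof is in Section~\ref{sec:proof-channel}.

\section{Construction of Lossy Source Code}
\label{sec:lossy}

Next we recall the code of~\cite[Section V]{M13}. We are given a source
$\YY$, a measurable distortion function
$d_n:\X^n\times\Y^n\to[0,\infty)$, a level $D$, and conditional
distributions $\mu_{X|Y}$, which determine $\XX$. The terminals again
share $A$, $B$, and $\cc$.

On observing $\yy$, the encoder draws $\xx$ from $\mu_{X|Y}(\cdot|\yy)$
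conditioned on $A\xx=\cc$ and sends $\mm\equiv B\xx$, so the rate is $R$.
The decoder outputs
\[
  \xx_{AB}(\cc,\mm)\equiv
  \arg\max_{\xx':(A\xx',B\xx')=(\cc,\mm)}\mu_X(\xx').
\]
Let $\Error(A,B,\cc,D)$ be the probability that the generator declares an
error or $d_n(\xx_{AB}(\cc,\mm),\yy)>D$.

\begin{thm}[{\cite[Theorem 3]{M13}}]
\label{thm:lossy}
Assume that $\X$ is finite, that both ensembles have the hash property,
and that their rates $r,R>0$ satisfy
\begin{equation}
  r<\uH(\XX|\YY),\qquad r+R>\oH(\XX).
  \label{eq:lossy-rates}
\end{equation}
Then, given $\delta>0$, for every large enough $n$ some $A\in\A$,
$B\in\B$, and $\cc\in\im\A$ satisfy
\[
  \Error(A,B,\cc,D)\leq P(d_n(X^n,Y^n)>D)+\delta.
\]
\end{thm}

The proof is in Section~\ref{sec:proof-lossy}.

\section{Proofs of Theorems}
\label{sec:proof}

In this section, $\sfc$ is uniform on $\im\A$ and independent of
$(\sfA,\sfB)$ and of the message or source.

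\subsection{Proof of Lemma~\ref{lem:main}}
\label{sec:proof-main}

Let $\K_{\sfA}$ be the event that $[\xx]_{\sfA}$ contains no vector that
is $\sfA$-exceptional for $\xx$. By (\ref{eq:hash}) and the union bound,
$P(\K_{\sfA})\geq1-\beta_{\sfA}$. For every $\xx'\neq\xx$ we have
$P(\K_{\sfA},\,\xx'\in[\xx]_{\sfA})\leq\alpha_{\sfA}/N_{\sfA}$, because
the left side is zero when $\xx'$ is exceptional. Define $\K_{\sfB}$ in
the same way and let $\K\equiv\K_{\sfA}\cap\K_{\sfB}$. Then
$P(\K)\geq1-\beta$ and, since $\sfA$ and $\sfB$ are independent,
\begin{equation}
  P(\K,\,\xx'\in[\xx]_{\sfH})\leq\frac{\alpha_{\sfH}}{N_{\sfH}}
  \qquad\text{for }\xx'\neq\xx,\ \sfH\in\{\sfA,\sfAB\}.
  \label{eq:pair}
\end{equation}

Let $\cS\equiv\K\cap\U$ and $Z\equiv N_{\sfF}\,p([\xx]_{\sfF})>0$. From
(\ref{eq:pair}) we obtain
\begin{align}
  P(\cS)
  &\geq P(\K)-\sum_{\xx'\neq\xx:\,q(\xx')\geq q(\xx)}
  P(\K,\,\xx'\in[\xx]_{\sfG})
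  \geq1-\beta-\frac{\alpha_{\sfG}}{N_{\sfG}\,q(\xx)}
  \label{eq:decoder}
  \\
  E[\chi(\cS)Z]
  &\leq N_{\sfF}\,p(\xx)
  +N_{\sfF}\sum_{\xx'\neq\xx}p(\xx')P(\K,\,\xx'\in[\xx]_{\sfF})
  \leq N_{\sfF}\,p(\xx)+\alpha_{\sfF},
  \label{eq:encoder}
\end{align}
where (\ref{eq:decoder}) uses the fact that at most $1/q(\xx)$ vectors
satisfy $q(\xx')\geq q(\xx)$. The Cauchy--Schwarz inequality gives
\[
  P(\cS)^2\leq E[\chi(\cS)Z]\;E[\chi(\cS)/Z].
\]
Since $\cS\subset\U$, inserting (\ref{eq:decoder}) and (\ref{eq:encoder})
yields (\ref{eq:main}).
\eop

\subsection{Proof of Theorem~\ref{thm:channel}}
\label{sec:proof-channel}

Fix $A$ and $B$. The pair formed by $\sfc$ and the message is uniform on
$N_{\sfAB}$ labels. By (\ref{eq:sample}), the encoder sends $\xx$ with
probability $\mu_X(\xx)/(N_{\sfAB}\,\mu_X([\xx]_{AB}))$, and in that case
$\sfc=A\xx$ and the message is $B\xx$. Let $\U(\xx,\yy)$ state that $\xx$
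is the unique maximizer of $\mu_{X|Y}(\cdot|\yy)$ on $[\xx]_A$. If it
holds for the channel output $\yy$, then the decoder finds $\xx$ and
outputs the message. Averaging over the functions, we have
\begin{align}
  1-E[\Error(\sfA,\sfB,\sfc)]
  &\geq E_{X^nY^n}E_{\sfAB}\left[
    \frac{\chi(\U(X^n,Y^n))}{N_{\sfAB}\,\mu_X([X^n]_{\sfAB})}\right]
  \geq E[\Gamma_n],
  \label{eq:channel-bound}
  \\
  \Gamma_n&\equiv
  \frac{\left(1-\beta
    -\dfrac{\alpha_{\sfA}}{N_{\sfA}\,\mu_{X|Y}(X^n|Y^n)}\right)_+^2}
  {\alpha_{\sfAB}+N_{\sfAB}\,\mu_X(X^n)},
  \notag
\end{align}
where the second inequality is Lemma~\ref{lem:main} with
$(\sfF,p)=(\sfAB,\mu_X)$ and $(\sfG,q)=(\sfA,\mu_{X|Y}(\cdot|Y^n))$.

By (\ref{eq:spectrum}) and (\ref{eq:channel-rates}), we have
$N_{\sfAB}\,\mu_X(X^n)\to0$ and $N_{\sfA}\,\mu_{X|Y}(X^n|Y^n)\to\infty$
in probability. Since $\alpha_{\sfA},\alpha_{\sfAB}\to1$ and $\beta\to0$,
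it follows that $\Gamma_n\to1$ in probability. As $\Gamma_n\geq0$,
bounded convergence gives
\[
  E[\Error(\sfA,\sfB,\sfc)]\leq E[(1-\Gamma_n)_+]\to0.
\]
Some $(A,B,\cc)$ is at least as good as the average, which proves the
first assertion. For the second, Lemma~\ref{lem:capacity} shows that the
interval $\oH(\XX|\YY)<r<\uH(\XX)-R$ is nonempty, and its points are
positive because $\oH(\XX|\YY)\geq0$.
\eop

\begin{rem}
\label{rem:finite}
Inequality (\ref{eq:channel-bound}) holds for each $n$ under
(\ref{eq:hash}) alone. Since $(s)_+^2/t\geq2s-t$ for $t>0$, it implies
\[
  E[\Error(\sfA,\sfB,\sfc)]\leq
  E\left[\min\left\{1,\
    \alpha_{\sfAB}-1+N_{\sfAB}\,\mu_X(X^n)+2\beta
    +\frac{2\alpha_{\sfA}}{N_{\sfA}\,\mu_{X|Y}(X^n|Y^n)}
  \right\}\right].
\]
In the bound of~\cite{M13}, the counterpart of
$\alpha_{\sfAB}-1+N_{\sfAB}\,\mu_X(X^n)$ stands under a square root,
while the decoding terms have no factor $2$.
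\end{rem}

\subsection{Proof of Theorem~\ref{thm:lossy}}
\label{sec:proof-lossy}

We exchange the two pairs in Lemma~\ref{lem:main}. Given $A$, $B$, and
$\yy$, the encoder draws $\xx$ with probability
$\mu_{X|Y}(\xx|\yy)/(N_{\sfA}\,\mu_{X|Y}([\xx]_A|\yy))$, by
(\ref{eq:sample}). Let $\U(\xx)$ state that $\xx$ is the unique maximizer
of $\mu_X$ on $[\xx]_{AB}$. If it holds, the decoder outputs $\xx$. With
$J_n\equiv\chi(d_n(X^n,Y^n)\leq D)$, we therefore have
\begin{align*}
  1-E[\Error(\sfA,\sfB,\sfc,D)]
  &\geq E_{X^nY^n}\left[J_n\,E_{\sfAB}\left[
    \frac{\chi(\U(X^n))}{N_{\sfA}\,\mu_{X|Y}([X^n]_{\sfA}|Y^n)}
  \right]\right]
  \geq E[J_n\Gamma'_n],
  \\
  \Gamma'_n&\equiv
  \frac{\left(1-\beta
    -\dfrac{\alpha_{\sfAB}}{N_{\sfAB}\,\mu_X(X^n)}\right)_+^2}
  {\alpha_{\sfA}+N_{\sfA}\,\mu_{X|Y}(X^n|Y^n)},
\end{align*}
where the second inequality is Lemma~\ref{lem:main} with
$(\sfF,p)=(\sfA,\mu_{X|Y}(\cdot|Y^n))$ and $(\sfG,q)=(\sfAB,\mu_X)$. By
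(\ref{eq:spectrum}) and (\ref{eq:lossy-rates}), $\Gamma'_n\to1$ in
probability. Since $J_n\Gamma'_n\geq J_n-(1-\Gamma'_n)_+$, we obtain
\[
  E[\Error(\sfA,\sfB,\sfc,D)]
  \leq P(d_n(X^n,Y^n)>D)+E[(1-\Gamma'_n)_+].
\]
The last term tends to zero by bounded convergence, and some $(A,B,\cc)$
is at least as good as the average.
\eop

\begin{rem}
When $\uH(\XX|\YY)=0$, no $r>0$ satisfies (\ref{eq:lossy-rates}). We can
then let $\A$ consist of one constant function. The denominator on the
left side of (\ref{eq:main}) equals $1$, so (\ref{eq:decoder}) alone
gives the conclusion of Theorem~\ref{thm:lossy} for $R>\oH(\XX)$. Thus,
whatever the value of $\uH(\XX|\YY)$, the conclusion is available at
every positive rate $R>\oH(\XX)-\uH(\XX|\YY)$.
\end{rem}

\subsection{Proof of Lemma~\ref{lem:capacity}}
\label{sec:proof-capacity}

Let $0<R<\uH(\XX)-\oH(\XX|\YY)$. The first assertion of
Theorem~\ref{thm:channel}, which was proved without this lemma, applies
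to random binning with a suitable $r$. It gives codes with rate tending
to $R$ and vanishing error. Fixing the best input for each message makes
the encoder deterministic and does not increase the error. Since also
$C(\WW)\geq0$, we have $C(\WW)\geq\uH(\XX)-\oH(\XX|\YY)$ for every $\XX$.

To attain equality we follow the idea of~\cite{M13} and take the input
from a good code. A diagonal choice gives codes $(\varphi_n,\psi_n)$ with
error probability $\varepsilon_n\to0$ and
$\liminf_{n\to\infty}\frac1n\log|\M_n|\geq C(\WW)$. Let $X^n$ be the
codeword of a uniform message. Given a codeword shared by two or more
messages, the error probability is at least $1/2$. Hence
$\mu_X(X^n)=1/|\M_n|$ with probability at least $1-2\varepsilon_n$, and
$\uH(\XX)\geq C(\WW)$. Next, let $g\equiv\varphi_n\circ\psi_n$. For
$\gamma>0$,
\begin{align*}
  P\left(\mu_{X|Y}(X^n|Y^n)<2^{-n\gamma}\right)
  &\leq\varepsilon_n
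  +P\left(X^n=g(Y^n),\ \mu_{X|Y}(g(Y^n)|Y^n)<2^{-n\gamma}\right)
  \\
  &\leq\varepsilon_n+2^{-n\gamma},
\end{align*}
where the last step follows by conditioning on $Y^n$. Thus
$\oH(\XX|\YY)=0$, and this $\XX$ attains $C(\WW)$.
\eop

\appendix[Channel Code from an Arbitrary Source Code]

Muramatsu and Miyake~\cite{MM16} later allowed $A$ and the decoder
$\xx_A$ to be arbitrary, and weakened the condition on $\sfB$. Their
theorem can also be proved without a balanced-coloring lemma.

\begin{thm}[{\cite[Theorem 1]{MM16}}]
Let $\X$ be finite. For each $n$, let $\A$ consist of a single function
$A$, replace (\ref{eq:map}) by any decoder $\xx_A$, and let
$e_n\equiv P(\xx_A(AX^n|Y^n)\neq X^n)$. Assume that $\sfB$ satisfies
(\ref{eq:hash}) with $\limsup_{n\to\infty}\alpha_{\sfB}\leq1$ and
$\frac1n\log(1+\beta_{\sfB})\to0$, and that the rates (\ref{eq:rates})
satisfy $r+R<\uH(\XX)$. Then, given $\delta>0$, for every large enough
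$n$ some $B$ and $\cc$ satisfy $\Error(A,B,\cc)\leq e_n+\delta$.
\end{thm}

{\em Proof:}
All vectors below lie in the support of $\mu_X$. Let
$\eta\equiv2^{-n\gamma}$ with $0<2\gamma<\uH(\XX)-r-R$, and put
\[
  Z(\xx)\equiv\frac{N_{\sfB}\,\mu_X([\xx]_{A\sfB})}{\mu_X([\xx]_A)},
  \qquad
  w(\xx)\equiv\frac{N_{\sfB}\,\mu_X(\xx)}{\mu_X([\xx]_A)}.
\]
Now draw $\sfc$ from the distribution of $AX^n$, independently of $\sfB$
and the message. As in (\ref{eq:sample}), the encoder sends $\xx$ with
probability $\mu_X(\xx)/Z(\xx)$. Let $\cS$ be the event that
$\xx_A(AX^n|Y^n)=X^n$ and $w(X^n)\leq\eta$, which does not involve
$\sfB$. The bins of $A$ with mass below $\eta/N_{\sfA}$ have total mass
at most $\eta$, so
\[
  P(\cS)\geq1-e_n-\eta-P\left(N_{\sfAB}\,\mu_X(X^n)>\eta^2\right)
  =1-e_n-o(1).
\]
Let $s(\xx)\equiv P(\cS|X^n=\xx)$, so that $s(\xx)w(\xx)\leq\eta$ for all
$\xx$. Then
\begin{align*}
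  E[\chi(\cS)Z(X^n)]
  &=\sum_{\xx'}\mu_X(\xx')\sum_{\xx\in[\xx']_A}
  s(\xx)w(\xx)P(\sfB\xx=\sfB\xx')
  \\
  &\leq\sum_{\xx'}\mu_X(\xx')
  \left[\alpha_{\sfB}P(\cS|AX^n=A\xx')+(1+\beta_{\sfB})\eta\right]
  \\
  &=\alpha_{\sfB}P(\cS)+(1+\beta_{\sfB})\eta,
\end{align*}
where the inequality uses (\ref{eq:hash}) at $\xx'$: the term $\xx=\xx'$
and the exceptional terms contribute at most $(1+\beta_{\sfB})\eta$, and
every other collision probability is at most $\alpha_{\sfB}/N_{\sfB}$.
Finally, $1/z\geq2-z$ for $z>0$ gives
\[
  1-E[\Error(A,\sfB,\sfc)]
  \geq E\left[\frac{\chi(\cS)}{Z(X^n)}\right]
  \geq(2-\alpha_{\sfB})P(\cS)-(1+\beta_{\sfB})\eta
  \geq1-e_n-o(1),
\]
and some $(B,\cc)$ is at least as good as the average.
\eop

\end{document}
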